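# Exact efficiency bounds for residual-based inference with a rough regression function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information about the errors of a nonparametric regression has to be used without observing them. We determine how much of it survives when the regression function of $d$ covariates has Hölder smoothness $\alpha>0$ and the design density is merely bounded above and away from zero. Suppose the conditional law of the response belongs to a smooth family, indexed by its mean and a parameter $\vartheta$, that satisfies a constant rank condition. Project the score for $\vartheta$ off the Bhattacharyya scores for the mean of order one and of all orders below $d/(2\alpha)$. If the resulting information matrix is singular, no estimator of $\vartheta$ is locally uniformly root-$n$ consistent. Otherwise its inverse is the exact local asymptotic minimax variance. The efficiency bound is thus a step function of $\alpha$. It equals the classical bound for $\alpha\ge d/4$ and can take infinitely many finite values below $d/4$. For a smooth but unknown error density we also obtain the exact bounds for the parameters of a log-linear variance function and, under a rank condition, for smooth linear functionals subject to moment constraints.

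AMS 2020 Classification: 62G08, 62G20, 62C20

Keywords and Phrases: auxiliary information, Bhattacharyya scores, error distribution, local asymptotic minimax bound, nonparametric regression, variance function

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ takes values in $[0,1]^d$ and $m(x)=E[Y\mid X=x]$ is unknown. Often something is known about the errors. One example is the model

$$Y=m(X)+\varepsilon,\qquad E[g(\varepsilon)]=0,\tag{1.1}$$

with a known vector function $g$ and a centered error $\varepsilon$ that is independent of $X$ and has unknown density $f$. For observed errors, empirical likelihood weights exploit such an equation [see Qin and Lawless (1994) and Chen (1997)]. With residuals the weights may help or harm, as Kiwitt et al. (2008) found for the distribution function and Muhsal and Neumeyer (2010) for the density. In the latter paper $m$ is univariate and twice differentiable, and its estimation affects the weights through $E[g'(\varepsilon)]$. The authors name inference on parametric variance functions as a further aim. We consider the log-linear version

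$$Y=m(X)+\exp(\vartheta^\top q(X))\,\varepsilon\tag{1.2}$$

with known $q$ and unknown $f$.

Behind these results lies a question that does not refer to any estimator: how much information about the errors is lost because $m$ is unknown? It is most easily posed when the conditional density of $Y$ has a known form,

$$Y\mid X=x\ \sim\ p(\,\cdot\mid x,\vartheta,m(x)),\tag{1.3}$$

where $p(\cdot\mid x,\vartheta,\mu)$ has mean $\mu$. Write $S=\partial_\vartheta p/p$ for the score and $S_j=\partial_\mu^jp/p$ for the Bhattacharyya scores. Classical semiparametric theory answers that one loses the projection of $S$ on $S_1$ [see Severini and Wong (1992) and Bickel et al. (1993)]. This answer does not involve the smoothness $\alpha$ of $m$, and bounds of this kind need not be attainable [see Ritov and Bickel (1990) and Robins and Ritov (1997)].

For particular functionals the failure is understood at the level of rates. In the worst case over error laws, a constant variance is root-$n$ estimable only for $\alpha\ge d/4$ [see Wang et al. (2008), Shen et al. (2020), and Aronow and Lopatto (2026)]. Bilinear functionals of two regression functions have the threshold $\alpha_1+\alpha_2=d/2$ [see Robins et al. (2009, 2017)].

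A second line of work constructs estimating functions that are orthogonal to the nuisance parameter to higher order. Projecting $S$ off $S_1,\dots,S_k$ is the method of Waterman and Lindsay (1996) and Bonhomme et al. (2024); see Bonhomme et al. (2026) for moment models. Mackey et al. (2018) and Jin et al. (2025) show that non-normal treatment noise permits higher order orthogonality in partially linear models. To our knowledge it has not been shown which order a given smoothness requires, or that the variance paid for it is unavoidable.

We settle both points. For a scalar response let

$$k=\max\{1,\ \lceil d/(2\alpha)\rceil-1\},\tag{1.4}$$

and let $I_\alpha$ be the covariance matrix of the residual of $S$ after projection on $S_1,\dots,S_k$, conditionally on $X$. Under the smoothness and rank assumptions in the appendix, the local asymptotic minimax variance for $\vartheta$ is exactly $I_\alpha^{-1}$ whenever this inverse exists. If it does not, locally uniform root-$n$ estimation is impossible. The theorem also covers vector responses whose regression functions differ in smoothness. From it and the same estimation device we derive the exact bounds in (1.2) and, under a rank condition, for $E[\psi(\varepsilon)]$ with smooth $\psi$ in (1.1).

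For example, take (1.2) with logistic errors and a Lipschitz regression function. The best possible variance is the classical one for $d\le4$. It is 7.9 times as large for $5\le d\le8$, and 20.8 times as large for $9\le d\le12$.

The bounds are minimax statements over Hölder neighbourhoods. Except at a discrete set of critical values, which for a scalar response are $\alpha=d/4,d/6,\dots$, our estimators work on Hölder balls of any radius. At the critical values they are tuned to the neighbourhood. We do not treat non-smooth functionals such as the distribution function.

The lower bound uses priors with prescribed moments, as in Wang et al. (2008). Here they produce a locally asymptotically normal experiment with additional scores $S_2,\dots,S_k$. That weak mixing has the score $S_2$ is familiar from Chesher (1984). The upper bound combines undersmoothing on separate subsamples [see Newey and Robins (2018)] with a Taylor formula in independent estimates [see Koltchinskii and Li (2023)]. The usual plug-in condition for order $k$, a nuisance error of $o(n^{-1/(2k+2)})$, would require $\alpha>d/(2k)$ and so cost one order too many.

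Section 2 introduces the information matrix and the estimators. Section 3 contains the lower bound, followed by the results for the three models. Explicit bounds are computed in section 4, and the assumptions are collected in an appendix.

## 2 Definition of the estimators

In model (1.3) we allow $Y\in\mathbb R^r$. The component $m_l$ has Hölder smoothness $\alpha_l>0$, and $\alpha=(\alpha_1,\dots,\alpha_r)^\top$. For multi-indices $\gamma\in\mathbb N_0^r$ put $S_\gamma=\partial_\mu^\gamma p/p$ and

$$\Gamma=\{\gamma:|\gamma|=1\}\cup\Gamma_2,\qquad \Gamma_2=\{\gamma:|\gamma|\ge2,\ \gamma^\top\alpha<d/2\}.$$

For $r=1$ this gives $\Gamma=\{1,\dots,k\}$. We call $\alpha$ *critical* if $\gamma^\top\alpha=d/2$ for some $\gamma$ with $|\gamma|\ge2$.

Let $\mathbf S=(S_\gamma)_{\gamma\in\Gamma}$, let $E_p$ denote integration against $p(\cdot\mid x,\vartheta,\mu)$, and let $G^+$ be the Moore–Penrose inverse of $G=E_p[\mathbf S\mathbf S^\top]$. The projected score and the information matrix are

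$$S^*=S-E_p[S\mathbf S^\top]\,G^+\mathbf S,\qquad I_\alpha=E[S^*S^{*\top}],$$

where in $I_\alpha$ the function $S^*(x,y,\vartheta,\mu)$ is evaluated at $(X,Y,\vartheta,m(X))$.

To make the bias small, we estimate $m$ from very few observations at a time. Such estimates are too noisy to be inserted into a nonlinear function, so they will only enter through products of independent copies.

Let $\alpha_*=\min(1,\alpha_1,\dots,\alpha_r)$, $c_0=\alpha_*/(9d)$ and $J=\lceil1/c_0\rceil$. Choose integers $M=M_n\to\infty$ with $M\le\log n$, and a reference function $m^\circ$ with finite Hölder norm $\|m^\circ\|_\alpha$. For non-critical $\alpha$ one can always take $M=\lfloor\log n\rfloor$ and $m^\circ=0$. Set aside groups $0,1,\dots,J$ of $\lfloor n/M\rfloor$ observations each. From group 0 compute the regressogram $\tilde m$ on cubes of side $1/\lceil n^{1/(4d)}\rceil$.

Next partition $[0,1]^d$ into cubes of side $b=1/\lceil(n/M^5)^{1/d}\rceil$, and put $N=M^3$. On each cube, rescaled to $[0,1]^d$, consider the monomials of degree less than $\max_l\alpha_l$. Let $\lambda_0$ be the smallest eigenvalue of their Gram matrix under the uniform law, and let $K$ be the design bound in assumption 1. Call a cube *usable* if, for each of the groups $1,\dots,J$,

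- the cube contains at least $N$ covariates of the group, and
- the empirical Gram matrix of the first $N$ of them has smallest eigenvalue at least $\lambda_0/(2K^2)$.

On a usable cube, $\hat m_j$ is $m^\circ$ plus the least squares polynomial fitted to these $N$ values of $Y_i-m^\circ(X_i)$ from group $j$.

Of the observations not set aside, retain those in usable cubes and number them $1,\dots,n_1$. For a function $\phi(x,y,\mu)$ we replace the ordinary residual-based average by

$$\hat E[\phi]=\frac1{n_1}\sum_{i=1}^{n_1}\sum_{j=0}^J\frac1{j!}\,\partial_\mu^j\phi(X_i,Y_i,\tilde m(X_i))\big[(\hat m_1-\tilde m)(X_i),\dots,(\hat m_j-\tilde m)(X_i)\big].\tag{2.1}$$

Here $\partial_\mu^j\phi$ is regarded as a $j$-linear form. Any quantity below that happens to be undefined is given an arbitrary value.

In model (1.3), let $\Theta_0\subset\Theta$ be a compact neighbourhood of the true parameter in which it is identifiable for known $m$. Let $\tilde\vartheta$ maximize $\sum_{i\le n_1}\log p(Y_i\mid X_i,\cdot\,,\tilde m(X_i))$ over $\Theta_0$. The estimator $\hat\vartheta$ is the zero of

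$$\Psi(\vartheta)=\hat E[S^*(x,y,\vartheta,\mu)]$$

nearest to $\tilde\vartheta$.

When $f$ is unknown, the orthogonality conditions must be estimated as well. For a vector function $w$ and a residual $u=u(x,y,\mu)$, put

$$\hat D_j=\hat E[w^{(j)}(u)],\qquad \hat\Sigma=\hat E[w(u)w(u)^\top]-\hat D_0\hat D_0^\top.$$

In model (1.1) we estimate $\tau=E[\psi(\varepsilon)]$. Take $u=y-\mu$ and $w=(\psi,g^\top)^\top$. Let $\hat c$ minimize $c^\top\hat\Sigma c$ subject to $c_1=1$ and

$$c^\top\hat D_1=\dots=c^\top\hat D_k=0,\tag{2.2}$$

and put $\hat\tau=\hat c^\top\hat D_0$. Without (2.2) this would have the form of a linearized empirical likelihood estimator.

In model (1.2) take $u=(y-\mu)\exp(-\vartheta^\top q(x))$ and $w(u)=e^{-u^2}(1,u,\dots,u^{L-1})^\top$ for a fixed $L$. Let $\hat c(\vartheta)$ minimize $c^\top\hat\Sigma c$ subject to (2.2) and $c^\top\hat E[uw'(u)]=1$. Write $\bar q=n_1^{-1}\sum_{i\le n_1}q(X_i)$, and now let $\tilde\vartheta$ minimize $\sum_{i\le n_1}(Y_i-\tilde m(X_i))^2\exp(-2\vartheta^\top(q(X_i)-\bar q))$. The estimator $\hat\vartheta_L$ is the zero of

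$$\Psi_L(\vartheta)=\hat E[(q(x)-\bar q)\,w(u)^\top]\,\hat c(\vartheta)$$

nearest to $\tilde\vartheta$.

## 3 Asymptotic results

Fix the design and a true model. Let $\mathcal U_\eta$ consist of the models whose parameter and regression function are within $\eta$ of the true ones, in the Euclidean norm and in $\|\cdot\|_\alpha$. In (1.1) and (1.2) the error density may be any centered density $f_1$ that satisfies the constraints of the model and $\int(1+|y|^\nu)|f_1-f|\,dy\le\eta$. Here $\nu$ is taken from assumption 5 in (1.1), and $\nu=2$ in (1.2).

Let $Z$ be standard normal. A real parameter $\tau$ has *minimax variance* $v\in[0,\infty]$ if

$$\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal U_\eta}E\big[\ell(\sqrt n(T_n-\tau))\big]=E[\ell(\sqrt v\,Z)]\tag{3.1}$$

and the same holds with $\limsup$. This is required for every bounded, continuous, even loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$. For $v=\infty$ the right side is $\sup\ell$, and then no estimator is uniformly root-$n$ consistent on any $\mathcal U_\eta$. The minimax variance is *at least* $v$ if (3.1) holds with "$\ge$".

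A sequence of true models is *admissible* if $\vartheta_n\to\vartheta$, $m_n\to m$ uniformly with bounded Hölder norms, and $f_n\to f$ in the weighted norm above. For critical $\alpha$ we also require

$$M^{5/2}\|m_n-m^\circ\|_\alpha^2\to0.\tag{3.2}$$

A limit law $N(0,v)$ along all admissible sequences gives the upper bound in (3.1). Indeed, the iterated upper limit is approached along some $n_j\to\infty$ and $\eta_j\to0$. Take $m^\circ=m$ and let $M$ grow so slowly that $M^{5/2}\eta_j^2\to0$. Then every choice of models from the $\mathcal U_{\eta_j}$ is admissible.

**3.1 (The lower bound)** A regression function can oscillate between neighbouring design points with amplitude almost $n^{-\alpha/d}$. The $j$th moment of this oscillation acts as an additional parameter with score $S_j$. When $j<d/(2\alpha)$, its range is much larger than $n^{-1/2}$.

**Theorem 1.** *In model (1.3) let assumptions 1 and 2 hold. For every $\alpha$ and every vector $a$, the minimax variance of $a^\top\vartheta$ is at least*

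$$\sup_e\frac{(a^\top e)^2}{e^\top I_\alpha e}\qquad(0/0=0),$$

*even if the design density is known.*

*Proof.* Fix $e$ and infinitely differentiable functions $h_\gamma$, $\gamma\in\Gamma$, on $[0,1]^d$, and put

$$\iota=E\Big[\Big(e^\top S+\sum_{\gamma\in\Gamma}h_\gamma(X)S_\gamma\Big)^2\Big].$$

The infimum of $\iota$ over such functions is $e^\top I_\alpha e$. To see this, replace the coefficients of the conditional projection by zero where they are large, and approximate the resulting bounded functions in $L^2$ by smooth ones. Both steps change $\iota$ arbitrarily little, because all scores have bounded conditional second moments. It therefore suffices to prove the lower bound $(a^\top e)^2/\iota$.

*The priors.* Choose $\kappa>0$ such that $(1+3\kappa)\gamma^\top\alpha<d/2$ for $\gamma\in\Gamma_2$. Partition $[0,1]^d$ into cubes $Q$ with centers $x_Q$ and side $\rho\asymp n^{-(1+\kappa)/d}$, and put $\rho_1=n^{-(1+2\kappa)/d}$. Let $\chi_Q$ be a smooth function with values in $[0,1]$, supported in the interior of $Q$ and equal to one at the points of $Q$ at distance at least $\rho_1$ from its boundary. It can be chosen with $j$th derivatives $O(\rho_1^{-j})$.

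Put $\zeta_l=n^{-(1+3\kappa)\alpha_l/d}$ and $\bar\zeta=\max_l\zeta_l$. Fix $j_0\ge\max_{\gamma\in\Gamma}|\gamma|$ such that $\sqrt n\,\bar\zeta^{\,j_0+1}\to0$. Let $U$ be uniform on $[-1,1]^r$. Since monomials are linearly independent, there are polynomials $\pi_\gamma$ with

$$E[\pi_\gamma(U)U^{\gamma'}]=\gamma!\,1\{\gamma'=\gamma\}\qquad(\gamma\in\Gamma_2,\ |\gamma'|\le j_0).\tag{3.3}$$

The function $\omega_Q=\sum_{\gamma\in\Gamma_2}h_\gamma(x_Q)\zeta^{-\gamma}\pi_\gamma$ satisfies $E[\omega_Q(U)]=0$, and it is $o(\sqrt n)$ uniformly in $Q$ and on $[-1,1]^r$.

Fix $t\in\mathbb R$ and write $t_n=t/\sqrt n$. For large $n$ we can draw independent vectors $U_Q$ with density $1+t_n\omega_Q$ relative to the uniform law. Let $h$ be the $r$-vector of those $h_\gamma$ with $|\gamma|=1$. Let $P_{n,t}$ be the marginal law of the sample when the parameter and the regression function are

$$\vartheta+t_ne\qquad\text{and}\qquad m+t_nh+\sum_Q\chi_Q\,\zeta U_Q,$$

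where $\zeta U_Q$ is the componentwise product. The $l$th component of the last sum has Hölder norm $O(\zeta_l\rho_1^{-\alpha_l})=o(1)$. Hence $P_{n,t}$ is eventually a mixture of models in $\mathcal U_\eta$, all with the same value of $a^\top\vartheta$.

*The likelihood of one cube.* The probability that some cube contains more than $n_0$ design points is $O(n^{1-\kappa n_0})$. Fix $n_0>1/\kappa$ and condition on a design in which this does not occur. The responses in different cubes are then independent. Put

$$\Lambda_Q(s,z)=\prod_{i:X_i\in Q}p\big(Y_i\mid X_i,\ \vartheta+se,\ m(X_i)+sh(X_i)+\chi_Q(X_i)z\big).$$

Under $P_{n,t}$ the responses in $Q$ have the density $\bar\Lambda_Q(t_n)$, where

$$\bar\Lambda_Q(s)=E_U[\Lambda_Q(s,\zeta U)]+s\,E_U[\omega_Q(U)\Lambda_Q(s,\zeta U)].$$

Consider an occupied cube, and put $A_Q=\sum_{i:X_i\in Q}A(Y_i)$ and $\epsilon_n=\bar\zeta+|t_n|$. For $|s|\le|t_n|$ and $|z_l|\le\zeta_l$, assumption 2 gives

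$$e^{-C\epsilon_nA_Q}\le\frac{\Lambda_Q(s,z)}{\Lambda_Q(0,0)}\le e^{C\epsilon_nA_Q},\qquad |\partial^j\Lambda_Q(s,z)|\le C_jA_Q^j\Lambda_Q(s,z),\tag{3.4}$$

where $\partial^j$ is any partial derivative of order $j$. Taylor's formula in $z$ and (3.3) yield

$$E_U[\omega_Q(U)\Lambda_Q(t_n,\zeta U)]=\sum_{\gamma\in\Gamma_2}h_\gamma(x_Q)\,\partial_z^\gamma\Lambda_Q(t_n,0)+O\big(\sqrt n\,\bar\zeta^{\,j_0+1}A_Q^{j_0+1}e^{C\epsilon_nA_Q}\big)\Lambda_Q(0,0).$$

Now move all remaining arguments to $(0,0)$, using the mean value theorem and (3.4). This gives

$$W_Q:=\frac{\bar\Lambda_Q(t_n)}{\bar\Lambda_Q(0)}-1=t_n(Z_Q+R_Q),\qquad Z_Q=\frac{\partial_s\Lambda_Q+\sum_{\gamma\in\Gamma_2}h_\gamma(x_Q)\partial_z^\gamma\Lambda_Q}{\Lambda_Q}(0,0),$$

with $|Z_Q|\le CA_Q^{j_0}$ and $|R_Q|\le o(1)A_Q^{j_0+1}e^{C\epsilon_nA_Q}$. Let $E_0$ denote expectation under $P_{n,0}$ given the design. Since $E_0[e^{A_Q/K}]\le K^{n_0}$, we have, uniformly in $Q$,

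$$E_0[W_Q]=0,\qquad E_0[Z_Q^4]=O(1),\qquad E_0[R_Q^4]=o(1).\tag{3.5}$$

In particular $E_0[Z_Q]=o(1)$. Empty cubes contribute nothing.

*Local asymptotic normality.* The expected number of design points that share their cube with another point, or at which $\chi_Q\ne1$, is $O(n^2\rho^d+n\rho_1/\rho)=o(n)$. For each other point $X_i\in Q$, continuity of the $h_\gamma$ and (3.4) give

$$E_0[Z_Q^2]=E\Big[\Big(e^\top S+\sum_{\gamma\in\Gamma}h_\gamma(X)S_\gamma\Big)^2\,\Big|\,X=X_i\Big]+o(1).$$

Thus $n^{-1}\sum_QE_0[Z_Q^2]\to\iota$ in probability. At most $n$ cubes are occupied. By (3.5) and Lyapunov's theorem,

$$\Delta_n=n^{-1/2}\sum_Q(Z_Q-E_0[Z_Q])$$

converges in law to $N(0,\iota)$. Also by (3.5), $\sum_QW_Q=t\Delta_n+o_P(1)$, $\sum_QW_Q^2=t^2\iota+o_P(1)$ and $\max_Q|W_Q|=o_P(1)$. Therefore, under $P_{n,0}$,

$$\log\frac{dP_{n,t}}{dP_{n,0}}=\sum_Q\log(1+W_Q)=t\Delta_n-\tfrac12t^2\iota+o_P(1).$$

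For such a sequence with $\iota>0$, the Hájek–Le Cam theorem [see van der Vaart and Wellner (1996), Theorem 3.11.5] states that all estimators satisfy

$$\sup_{\mathcal T}\ \liminf_{n\to\infty}\ \max_{t\in\mathcal T}E_{n,t}\big[\ell\big(\sqrt n(T_n-a^\top(\vartheta+t_ne))\big)\big]\ge E\big[\ell(a^\top e\,Z/\sqrt\iota)\big],$$

where $\mathcal T$ ranges over finite sets. The supremum of the risk over $\mathcal U_\eta$ dominates these mixture risks, which proves the claim. If $\iota=0$, add to the data an independent $N(t,1/\iota_1)$ observation, apply the theorem with information $\iota_1$, and let $\iota_1\downarrow0$. ∎

**3.2 (The corrected residual-based average)** From here on we work along an admissible sequence and drop the index $n$ from the true parameters.

A cube of side $b$ contains on average at least a constant times $M^4$ points of each group. Its rescaled conditional design density is at least $K^{-2}$. By Chebyshev's inequality each cube is therefore usable with probability $1-o(1)$, uniformly. Hence the design probability of the union $\mathcal W$ of the usable cubes, and the ratio $n_1/n$, tend to one in probability.

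With probability tending to one, each of the $O(n^{1/4})$ cubes of the regressogram contains at least a constant times $n^{3/4}/\log n$ points. Chebyshev's inequality and a union bound then show that its stochastic error is at most $n^{-1/8}$. Its bias is $O(n^{-\alpha_*/(4d)})$. So $\|\tilde m-m\|_\infty\le n^{-c_0}$ with probability tending to one.

We now condition on group 0, on the cubes to which the covariates of groups $1,\dots,J$ belong, on which eigenvalue conditions hold, and on which other observations are retained. It suffices to treat sequences of outcomes with the properties just listed. Conditionally, the retained observations are an i.i.d. sample from the model with the design restricted to $\mathcal W$. In the remaining upper bound proofs, expectations over $(X,Y)$ refer to this law. Its design density is eventually at most $2K$ and converges in $L^1$ to the original one, so no limit is affected.

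The fits $\hat m_j$ are conditionally independent across groups and across usable cubes, and independent of the retained observations. On a usable cube they have the same law. Call their mean $\bar m$, and put $\xi_j=\hat m_j-\bar m$. The least squares weights reproduce polynomials and are $O(1/N)$, and the eigenvalue conditions involve only the covariates. Hence, on $\mathcal W$,

$$|\bar m_l-m_l|\le C\delta_l,\quad\text{where }\delta_l=\|m-m^\circ\|_\alpha b^{\alpha_l},\qquad E|\xi_j(x)|^2\le C(N^{-1}+b^{2\alpha_*})\le C'/N.\tag{3.6}$$

A nonzero $\gamma\notin\Gamma$ has $|\gamma|\ge2$ and $\gamma^\top\alpha\ge d/2$. Since $b^d\asymp M^5/n$, it follows that

$$\delta^\gamma=o(n^{-1/2})\qquad\text{for each nonzero }\gamma\notin\Gamma.\tag{3.7}$$

Condition (3.2) is needed only here, in the case $\gamma^\top\alpha=d/2$.

**Proposition 2.** *Let $\phi(x,y,\mu)$ have $J+1$ continuous derivatives in $\mu$ within a fixed distance of $m(x)$. Suppose that $\phi$ and these derivatives are bounded there by $H(y)$, with $E[H(Y)^2\mid X]\le C$. Put $\phi_i=\phi(X_i,Y_i,m(X_i))$ and $D_\phi(x)=E[\partial_\mu\phi(x,Y,m(x))\mid X=x]$. Then*

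$$\hat E[\phi]=E[\phi(X,Y,\bar m(X))]+\frac1{n_1}\sum_{i=1}^{n_1}(\phi_i-E[\phi_i])+O_P\Big(\|D_\phi\|_\infty\frac{\log n}{\sqrt n}\Big)+o_P(n^{-1/2}).$$

*In particular $\hat E[\phi]=E[\phi_1]+O_P(n^{-c_0})$.*

*Proof.* Let $\Phi(x,y)$ be the inner sum in (2.1). Insert $\hat m_j-\tilde m=(\bar m-\tilde m)+\xi_j$, and note that $\bar m-\tilde m=O(n^{-c_0})$. Multiplying out gives

$$\Phi(x,y)=\sum_{B\subset\{1,\dots,J\}}\Phi_B(x,y)\,[\xi_j(x):j\in B],$$

with nonrandom multilinear forms $\Phi_B$ bounded by $CH(y)$. By Taylor's formula,

$$\Phi_\emptyset=\phi(x,y,\bar m(x))+O(n^{-c_0(J+1)})H(y),\qquad \Phi_{\{j\}}=1\{j=1\}\,\partial_\mu\phi(x,y,m(x))+O(n^{-c_0})H(y).$$

Independence of the $\xi_j$ and (3.6) imply $E|\Phi(X,Y)-\phi(X,Y,m(X))|^2=O(n^{-2c_0}+N^{-1})\to0$. So the sample mean of $\Phi$, centered at its expectation given the $\xi_j$, differs from the centered mean of the $\phi_i$ by $o_P(n^{-1/2})$.

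It remains to treat that expectation. The empty set contributes $E[\phi(X,Y,\bar m(X))]+O(n^{-1})$. Put $\bar\Phi_B(x)=E[\Phi_B(x,Y)\mid X=x]$. For nonempty $B$, the integral of $\bar\Phi_B[\xi_j:j\in B]$ against the design is a sum over cubes of independent centered terms. Its second moment is at most

$$C\|\bar\Phi_B\|_\infty^2\,b^dN^{-|B|}\le C\|\bar\Phi_B\|_\infty^2\,M^{5-3|B|}/n.$$

This is $o(1/n)$ for $|B|\ge2$. For $|B|=1$ use $\|\bar\Phi_B\|_\infty\le\|D_\phi\|_\infty+Cn^{-c_0}$ and $M\le\log n$. ∎

**3.3 (The conditionally parametric model)**

**Theorem 3.** *In model (1.3) let assumptions 1–3 hold, and let $\alpha$ be arbitrary. If $I_\alpha$ is singular, some linear combination of the coordinates of $\vartheta$ has infinite minimax variance. If $I_\alpha$ is nonsingular, then along every admissible sequence*

$$\sqrt n(\hat\vartheta-\vartheta_n)\to N(0,I_\alpha^{-1})\quad\text{in law},$$

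*and the minimax variance of $a^\top\vartheta$ equals $a^\top I_\alpha^{-1}a$ for every $a$.*

*Proof.* The first statement and the lower bound follow from Theorem 1. Let $I_\alpha$ be nonsingular.

Assumption 2 permits differentiation under $E_p$. By assumption 3, $G^+=(2\pi i)^{-1}\oint z^{-1}(z-G)^{-1}dz$ for a fixed contour around the nonzero eigenvalues, so $G^+$ has bounded derivatives in $(\vartheta,\mu)$. Thus every derivative of $S^*$ is bounded by a multiple of a power of $A(y)$, and Proposition 2 applies to $S^*$ and its derivatives.

Fix $x$ and the true $\vartheta$, and put

$$F(\mu,z)=\int S^*(x,y,\vartheta,\mu)\,p(y\mid x,\vartheta,\mu+z)\,d\lambda(y).$$

By the definition of $S^*$, we have $\partial_z^\gamma F(\mu,0)=0$ for all $\mu$ and all $\gamma\in\Gamma\cup\{0\}$. The conditional mean of $S^*(x,Y,\vartheta,\mu)$ given $X=x$ is $F(\mu,m(x)-\mu)$. Its derivative of order $\gamma$ at $\mu=m(x)$ is $(\partial_\mu-\partial_z)^\gamma F(m(x),0)$. This vanishes for $\gamma\in\Gamma\cup\{0\}$, because that set contains with $\gamma$ every $\gamma'\le\gamma$.

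In particular $D_{S^*}=0$. Moreover, Taylor's formula up to an order exceeding $\max_{\gamma\in\Gamma}|\gamma|$, together with (3.6) and (3.7), gives $E[S^*(X,Y,\vartheta,\bar m(X))]=o(n^{-1/2})$. By Proposition 2,

$$\Psi(\vartheta)=\frac1{n_1}\sum_{i=1}^{n_1}S^*(X_i,Y_i,\vartheta,m(X_i))+o_P(n^{-1/2}).$$

Differentiating $E_p[S^*]=0$ gives $E_p[\partial_\vartheta S^*]=-E_p[S^*S^{*\top}]$. Hence $\Psi'(\vartheta)\to-I_\alpha$ in probability. By (2.1) and the bounds on the derivatives of $S^*$, the second derivatives of $\Psi$ are $O_P(1)$, uniformly on $\Theta$.

Since $E[SS^\top]\ge I_\alpha$, every small enough ball around the true parameter is a possible $\Theta_0$. The average log-likelihood is Lipschitz in the parameter and in the regression function (in the supremum norm), with constant $Cn_1^{-1}\sum A(Y_i)$. So the criterion defining $\tilde\vartheta$, normalized and centered, converges uniformly to minus the Kullback–Leibler divergence. Thus $\tilde\vartheta$ is consistent.

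Choose $r_n\to0$ so slowly that $|\tilde\vartheta-\vartheta|+n^{-1/2}=o_P(r_n)$. On the ball of radius $r_n$ around $\vartheta$ we have $\Psi'=-I_\alpha+o_P(1)$ uniformly. With probability tending to one, $\vartheta'\mapsto\vartheta'+I_\alpha^{-1}\Psi(\vartheta')$ is therefore a contraction of this ball into itself. Its fixed point is the only zero of $\Psi$ in the ball, and it equals $\vartheta+I_\alpha^{-1}\Psi(\vartheta)+o_P(n^{-1/2})$. It is thus the zero nearest to $\tilde\vartheta$. Lyapunov's theorem completes the proof. ∎

**3.4 (Moment information with unknown error density)** In the remaining two models $r=1$ and $k$ is given by (1.4). Let $\mathcal B$ be the span of $f'/f,\dots,f^{(k)}/f$ in $L^2(f)$. With $\inf\emptyset=\infty$, put

$$v_k=\inf\Big\{\operatorname{Var}\big(\psi(\varepsilon)-c^\top g(\varepsilon)\big):\ c^\top E[g^{(j)}(\varepsilon)]=E[\psi^{(j)}(\varepsilon)],\ j=1,\dots,k\Big\}.$$

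Without the side conditions this is the variance of Qin and Lawless (1994) for observed errors. For $g(y)=y$ and $k=1$ it is the bound of Müller et al. (2004).

**Theorem 4.** *In model (1.1) let assumptions 1, 4 and 5 hold. For every $\alpha>0$, the minimax variance of $\tau=E[\psi(\varepsilon)]$ is at least $v_k$. If $E[g'(\varepsilon)],\dots,E[g^{(k)}(\varepsilon)]$ are linearly independent, it equals $v_k$, and $\sqrt n(\hat\tau-\tau_n)\to N(0,v_k)$ in law along every admissible sequence.*

*Proof.* Let $s$ be smooth with compact support and orthogonal to $1$ and $g$ in $L^2(f)$. For small $|\vartheta|$ the densities $f(1+\vartheta s)$ satisfy the constraints, and their location family satisfies assumption 2. In this submodel $\tau$ is linear in $\vartheta$ with slope $E[\psi s]$, and $I_\alpha=\operatorname{dist}^2(s,\mathcal B)$ at $\vartheta=0$. By Theorem 1, the minimax variance is at least

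$$v=\sup_s\frac{(E[\psi s])^2}{\operatorname{dist}^2(s,\mathcal B)}.$$

Suppose that $v<\infty$. The functions $s$ are dense in $\{1,g\}^\perp$, since this space has finite codimension. Therefore $s+s_1\mapsto E[\psi s]$, for $s\in\{1,g\}^\perp$ and $s_1\in\mathcal B$, is a well defined linear functional of norm at most $\sqrt v$. Its Riesz representer is orthogonal to $\mathcal B$ and has the form $\psi-c^\top g$ plus a constant. Integration by parts shows that $c$ satisfies the side conditions. Hence $v_k\le v$.

For the upper bound put $D_j=E[w^{(j)}(\varepsilon)]$, and let $c$ solve the population version of the problem defining $\hat c$. By the rank condition and assumption 5, the solution depends smoothly on the moments involved. So $\hat c-c=O_P(n^{-c_0})$ by Proposition 2.

Write $t=m-\bar m=O(\delta)$. For $1\le j\le k$, Proposition 2 and Taylor's formula give

$$0=\hat c^\top\hat D_j=\sum_{l=0}^{k-j}\frac{E[t(X)^l]}{l!}\,\hat c^\top D_{j+l}+O_P\big(\delta^{k+1-j}+n^{-1/2}\log n\big).$$

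Induction from $j=k$ downwards shows that $\hat c^\top D_j=O_P(\delta^{k+1-j}+n^{-1/2}\log n)$. Another Taylor expansion and (3.7) now yield

$$\sup_{x\in\mathcal W}\big|\hat c^\top\big(E[w(\varepsilon+t(x))]-D_0\big)\big|=O_P\big(\delta^{k+1}+\delta n^{-1/2}\log n\big)=o_P(n^{-1/2}).\tag{3.8}$$

Thus the biases of the $\hat D_j$ do no harm, although they can be much larger than $n^{-1/2}$.

Put $\bar D=E[w(\varepsilon+t(X))]$. Since $\hat c^\top D_0=\tau$,

$$\hat\tau-\tau=\hat c^\top(\bar D-D_0)+(\hat c-c)^\top(\hat D_0-\bar D)+c^\top(\hat D_0-\bar D).$$

The first term is negligible by (3.8), and the second is $O_P(n^{-c_0-1/2}\log n)$. As $c^\top D_1=0$, Proposition 2 shows that the third is $n_1^{-1}\sum c^\top(w(\varepsilon_i)-D_0)+o_P(n^{-1/2})$. These summands have bounded fourth moments, and their variance tends to $v_k$. ∎

**3.5 (The variance function with unknown error density)** Let $S_0(y)=-1-yf'(y)/f(y)$ be the score for scale, and put

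$$i_k(f)=\operatorname{dist}^2(S_0,\mathcal B),\qquad V=\operatorname{Cov}(q(X)).$$

**Theorem 5.** *In model (1.2) let assumptions 1, 4 and 6 hold. For every $\alpha>0$ and $a\ne0$, the minimax variance of $a^\top\vartheta$ equals*

$$a^\top V^{-1}a\,/\,i_k(f),$$

*whether $f$ is unknown or known up to scale. It is infinite if and only if $f$ is normal and $\alpha<d/4$. In all other cases, for each large enough $L$,*

$$\sqrt n(\hat\vartheta_L-\vartheta_n)\to N(0,s_L^2V^{-1})\quad\text{in law}$$

*along every admissible sequence, and $s_L^2\to1/i_k(f)$ as $L\to\infty$.*

*Proof.* Consider the submodel with fixed $f$ and scale $\exp(\vartheta_0+\vartheta^\top q)$. It satisfies assumption 2 and has

$$I_\alpha=i_k(f)\,E\big[(1,q(X)^\top)^\top(1,q(X)^\top)\big].$$

Theorem 1 gives the lower bound.

Let $\varphi$ be the characteristic function of $f$. Taking Fourier transforms shows that $f',\dots,f^{(k)}$ are linearly independent. If $i_k(f)=0$, then $(yf)'$ is a linear combination of them. So $t\varphi'(t)=P(t)\varphi(t)$ for a polynomial $P$ of degree at most $k$ with $P(0)=0$, and $\varphi$ is the exponential of a polynomial of degree at most $k$. By Marcinkiewicz's theorem, such a characteristic function is normal or degenerate [see Lukacs (1970), chapter 7]. Hence $f$ is normal and $k\ge2$. Conversely, for normal $f$ the function $S_0$ is a multiple of $f''/f$.

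Now let $i_k(f)>0$. Integration by parts gives

$$D_j:=E[w^{(j)}(\varepsilon)]=(-1)^jE[w\,f^{(j)}/f],\qquad D_*:=E[\varepsilon w'(\varepsilon)]=E[w\,S_0].$$

The functions $y^le^{-y^2}$, $l\ge0$, span a dense subspace of $L^2(f)$. So $D_*,D_1,\dots,D_k$ are linearly independent for all $L$ from some $L_0$ on. Let $c$ minimize $\operatorname{Var}(c^\top w(\varepsilon))$ subject to $c^\top D_*=1$ and $c^\top D_j=0$ for $1\le j\le k$. Call the minimum $s_L^2$.

Over all of $L^2(f)$ the corresponding minimum is $1/i_k(f)$, by the Cauchy–Schwarz inequality. Approximate the minimizer by combinations of the components of $w$, and restore the constraints using the first $L_0$ components. The correction tends to zero, so $s_L^2\to1/i_k(f)$.

Fix $L\ge L_0$ and evaluate everything at the true $\vartheta$. As in section 3.4, $\hat c-c=O_P(n^{-c_0})$, and (3.8) holds with $t=(m-\bar m)\exp(-\vartheta^\top q)$. Put $\phi=(q-E[q])(w(u)-D_0)^\top$ and $\bar\phi=E[\phi(X,Y,\bar m(X))]$. For functions of $x$ alone, $\hat E$ is the sample mean. Hence

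$$\Psi_L(\vartheta)=\bar\phi\,\hat c+(\hat E[\phi]-\bar\phi)(\hat c-c)-(\bar q-E[q])(\hat D_0-D_0)^\top\hat c+(\hat E[\phi]-\bar\phi)\,c.$$

The first term is $o_P(n^{-1/2})$ by (3.8), and so are the next two by Proposition 2. Since $c^\top D_1=0$, the same proposition gives

$$\Psi_L(\vartheta)=\frac1{n_1}\sum_{i=1}^{n_1}(q(X_i)-E[q])\,c^\top(w(\varepsilon_i)-D_0)+o_P(n^{-1/2}).$$

The summands are bounded, and their covariance tends to $s_L^2V$.

On shrinking balls around $\vartheta$, the first two derivatives of both factors of $\Psi_L$ are $O_P(1)$. The first factor tends to zero at $\vartheta$, so $\Psi_L'(\vartheta)\to-V\,c^\top D_*=-V$.

Finally, the squared errors are uniformly integrable along an admissible sequence. So the convex criterion defining $\tilde\vartheta$, divided by $n_1$, converges at each $\vartheta'$ to a fixed positive multiple of $E[\exp(2(\vartheta-\vartheta')^\top(q-E[q]))]$. By Jensen's inequality this limit has its only minimum at $\vartheta$, and so $\tilde\vartheta$ is consistent. The contraction argument of section 3.3 finishes the proof. ∎

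## 4 Examples

The estimators of section 2 are designed to establish the bounds, and we make no claim about their behaviour in small samples. The bounds themselves can be computed explicitly in several cases.

**4.1 (Centered errors with known variance)** Let $g(y)=(y,y^2-\sigma^2)^\top$, as in Muhsal and Neumeyer (2010), under the assumptions of Theorem 4. Put

$$v(c)=\operatorname{Var}\big(\psi(\varepsilon)-\varepsilon E[\psi'(\varepsilon)]-c\,\varepsilon^2\big).$$

The minimax variance of $E[\psi(\varepsilon)]$ is $\min_cv(c)$ for $\alpha\ge d/4$. For $d/6\le\alpha<d/4$ it is $v(E[\psi''(\varepsilon)]/2)$: the known variance is now used up in removing bias and can no longer be spent on reducing variance. For $\alpha<d/6$ it is infinite if $E[\psi'''(\varepsilon)]\ne0$.

For normal errors, $f'/f$ and $f''/f$ lie in the span of $g$. The unconstrained minimizer then satisfies the side conditions, so for $\alpha\ge d/6$ nothing is lost by not observing the errors. The identity for $f'/f$ is the one behind the bias cancellation noticed by Muhsal and Neumeyer (2010).

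**4.2 (Logistic errors)** Let $f$ be the standard logistic density. Then $z=\tanh(y/2)$ is uniform on $[-1,1]$, and $f^{(j)}/f$ is a centered polynomial of exact degree $j$ in $z$. So $\mathcal B$ is spanned by the Legendre polynomials $P_1,\dots,P_k$.

Legendre's equation and $(1-z^2)\,dy/dz=2$ give $y=\sum_{j\text{ odd}}\frac{2(2j+1)}{j(j+1)}P_j(z)$. The three-term recurrence then yields

$$S_0=zy-1=\sum_{l\ge2,\ l\text{ even}}\frac{2(2l+1)}{(l-1)(l+2)}P_l(z),\qquad i_k(f)=\frac43\sum_{l>k,\ l\text{ even}}\Big(\frac1{(l-1)^2}-\frac1{(l+2)^2}\Big).$$

Theorem 5 gives the following values in model (1.2).

| Smoothness | $i_k(f)$ | Minimax variance relative to the classical bound |
|---|---|---|
| $\alpha\ge d/4$ | 1.430 | 1 |
| $d/8\le\alpha<d/4$ | 0.180 | 7.9 |
| $d/12\le\alpha<d/8$ | 0.069 | 20.8 |
| $d/16\le\alpha<d/12$ | 0.036 | 39.3 |

**4.3 (Multiplicative gamma errors)** Let $Y$ be gamma distributed given $X$, with mean $m(X)>0$ and unknown shape $\vartheta$. Assumptions 2 and 3 hold on compact parameter ranges with $A(y)=1+y+|\log y|$. The scores $S_1,\dots,S_k$ span the centered polynomials of degree at most $k$, and $S$ is $\log y$ plus an affine function.

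Let $W$ be gamma with shape $\vartheta$ and unit scale. The Laguerre polynomials $L_j=L_j^{(\vartheta-1)}$ have $E[L_j(W)^2]=\vartheta(\vartheta+1)\cdots(\vartheta+j-1)/j!$, and Rodrigues' formula gives $E[L_j(W)\log W]=-1/j$. Hence

$$I_\alpha=\sum_{j>k}\frac{(j-1)!}{j\,\vartheta(\vartheta+1)\cdots(\vartheta+j-1)}.$$

At $\vartheta=1$ the minimax variance is $1/\sum_{j>k}j^{-2}$. It is finite for every $\alpha>0$ and jumps at each of $d/4,d/6,d/8,\dots$

**4.4 (Two responses)** Let $Y$ be bivariate normal given $X$, with mean $m(X)$, known unit variances and correlation $\vartheta\in(-1,1)$. The $S_\gamma$ are Hermite polynomials, and those of different total degree are orthogonal. Moreover $S=S_{(1,1)}$, while $S_{(2,0)}$ and $S_{(0,2)}$ are twice the scores for the two variances. Projecting off $S_{(2,0)}$ thus amounts to treating the first variance as unknown, in which case $\vartheta$ is an ordinary regression slope. By Theorem 3 the minimax variance is

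$$\begin{cases}(1-\vartheta^2)^2/(1+\vartheta^2)&\text{if }\min(\alpha_1,\alpha_2)\ge d/4,\\ 1-\vartheta^2&\text{if }\min(\alpha_1,\alpha_2)<d/4\text{ and }\alpha_1+\alpha_2\ge d/2,\\ \infty&\text{if }\alpha_1+\alpha_2<d/2.\end{cases}$$

The last line reproduces the threshold of Robins et al. (2009). The middle line shows that an intermediate bound occurs even for normal errors.

## A Assumptions

Throughout, $K\ge1$ is a constant. The norm $\|m\|_\alpha$ is the maximum over $l$ of the usual Hölder norm of $m_l$ on $[0,1]^d$, with derivatives up to order $\lceil\alpha_l\rceil-1$ and exponent $\alpha_l-\lceil\alpha_l\rceil+1$.

1. The covariate $X$ has a density on $[0,1]^d$ with values in $[1/K,K]$, and $\|m\|_\alpha<\infty$.

2. The sets $\Theta$ and $\mathcal M\subset\mathbb R^r$ are bounded, open and convex, with $\vartheta\in\Theta$ and $m([0,1]^d)\subset\mathcal M$. For $(x,\vartheta,\mu)\in[0,1]^d\times\Theta\times\mathcal M$, the function $p(\cdot\mid x,\vartheta,\mu)$ is a positive density with respect to a $\sigma$-finite measure $\lambda$, with mean $\mu$ and second moment at most $K$. It is jointly measurable, and infinitely differentiable in $(\vartheta,\mu)$. There is a function $A(y)\ge1$ such that, uniformly in $(x,\vartheta,\mu)$, the partial derivatives of $\log p$ of order $j\ge1$ in $(\vartheta,\mu)$ are bounded by $C_jA(y)^j$, and $E_p[e^{A/K}]\le K$.

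3. The nonzero eigenvalues of $G=E_p[\mathbf S\mathbf S^\top]$ are bounded away from zero, uniformly in $(x,\vartheta,\mu)$.

4. The error $\varepsilon$ is independent of $X$, with mean zero and finite variance. Its density $f$ is positive and infinitely differentiable. For some $\beta\ge0$ and $c>0$ we have $E[\exp(c|\varepsilon|^\beta)]<\infty$ and $|(\log f)^{(j)}(y)|\le C_j(1+|y|)^{j(\beta-1)}$ for all $j\ge1$.

5. The functions $\psi$ and $g$ are infinitely differentiable, the first component of $g$ is $y$, and $\operatorname{Cov}(g(\varepsilon))$ is nonsingular. For some $\nu\ge4$ we have $E|\varepsilon|^\nu<\infty$ and $|\psi^{(j)}(y)|+|g^{(j)}(y)|\le C_j(1+|y|)^{\nu/4}$ for all $j\ge0$.

6. The function $q$ is continuous, and $\operatorname{Cov}(q(X))$ is nonsingular.

Assumption 3 holds if $G$ extends continuously to the closure of its domain and has constant rank there. It is not needed for the lower bound.

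By the chain rule, assumption 4 implies assumption 2 for the location-scale family of $f$, with $A(y)=(1+|y|)^\beta$. It covers normal densities and their finite mixtures ($\beta=2$), the logistic density ($\beta=1$), and Student densities with more than two degrees of freedom ($\beta=0$). It is imposed only at the center of the neighbourhoods $\mathcal U_\eta$.

## B References

P. M. Aronow, P. Lopatto (2026). *Nearly-minimax variance estimation under rough random design.* arXiv:2607.13170.

P. J. Bickel, C. A. J. Klaassen, Y. Ritov, J. A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

S. Bonhomme, K. Jochmans, M. Weidner (2024). *A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models.* arXiv:2412.10304.

S. Bonhomme, K. Jochmans, W. K. Newey, M. Weidner (2026). *Higher-order Neyman orthogonality in moment-condition models.* arXiv:2605.10842.

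S. X. Chen (1997). *Empirical-likelihood-based kernel density estimation.* Austral. J. Statist. 39, 47–56.

A. Chesher (1984). *Testing for neglected heterogeneity.* Econometrica 52, 865–872.

J. Jin, L. Mackey, V. Syrgkanis (2025). *It's hard to be normal: the impact of noise on structure-agnostic estimation.* arXiv:2507.02275.

S. Kiwitt, E.-R. Nagel, N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Methods Statist. 17, 241–260.

V. Koltchinskii, M. Li (2023). *Functional estimation in high-dimensional and infinite-dimensional models.* arXiv:2310.16129.

E. Lukacs (1970). *Characteristic Functions.* Second edition, Griffin.

L. Mackey, V. Syrgkanis, I. Zadik (2018). *Orthogonal machine learning: power and limitations.* Proc. 35th ICML; arXiv:1711.00342.

B. Muhsal, N. Neumeyer (2010). *A note on residual-based empirical likelihood kernel density estimation.* Preprint 2010-05, Universität Hamburg.

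U. U. Müller, A. Schick, W. Wefelmeyer (2004). *Estimating linear functionals of the error distribution in nonparametric regression.* J. Statist. Plann. Inference 119, 75–93.

W. K. Newey, J. M. Robins (2018). *Cross-fitting and fast remainder rates for semiparametric estimation.* arXiv:1801.09138.

J. Qin, J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

Y. Ritov, P. J. Bickel (1990). *Achieving information bounds in non and semiparametric models.* Ann. Statist. 18, 925–938.

J. M. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, A. van der Vaart (2017). *Minimax estimation of a functional on a structured high-dimensional model.* Ann. Statist. 45, 1951–1987.

J. M. Robins, Y. Ritov (1997). *Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models.* Stat. Med. 16, 285–319.

J. M. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart (2009). *Semiparametric minimax rates.* Electron. J. Stat. 3, 1305–1321.

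T. A. Severini, W. H. Wong (1992). *Profile likelihood and conditionally parametric models.* Ann. Statist. 20, 1768–1802.

Y. Shen, C. Gao, D. Witten, F. Han (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

A. W. van der Vaart, J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

L. Wang, L. D. Brown, T. T. Cai, M. Levine (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.

R. P. Waterman, B. G. Lindsay (1996). *Projected score methods for approximating conditional scores.* Biometrika 83, 1–13.
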